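# Exact kernel expansions under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multitask learning when the vector of task functions must belong to a closed convex set at every input. Gori and Melacci showed that, under linear bilateral constraints, the solution is a kernel expansion on the $\ell$ training examples. We determine how far their theorem extends. For the Gaussian kernel and any system of linear bilateral and unilateral constraints, the number of centers in the exact solution is bounded in terms of $\ell$ if and only if the feasible set is affine, or the input is one-dimensional and no two inner facet normals form an obtuse angle. With $q$ facets, $(q+1)\ell$ centers then suffice. This bound also holds for half-integer Matérn and other totally positive kernels. For a general family of regularization operators and all closed convex sets, we characterize when the training points alone suffice, and we prove that, with two or more input variables, only affine sets admit a bound.

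**Key words:** kernel machines; representer theorem; hard constraints; total positivity.

## 1 Introduction

Regularization owes much of its practical success to the representer theorem, which leaves finitely many unknowns to be determined, for one task as well as for many (see e.g. [1]). This reduction is at risk when prior knowledge is imposed on the whole input space. Gori and Melacci [2, Theorem 1] proved that it survives the constraints $Af(x)=b$, and observed that the expansion on the examples can already fail for $f(x)\ge0$. Support constraint machines [3] describe the solution for general constraints through *constraint reactions*, which collapse to finitely many parameters in special cases, including the linear bilateral one. For unilateral constraints, the solution has been described as a projection in function space [4] and as a limit of finite-dimensional approximations [5]. Finite representations have been obtained by tightening the constraints [6] or by changing the model [7]. The closest exact results that we know concern a single non-negative cubic spline, for which a few extra knots suffice [8, 9].

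In this paper, we keep the constraints as they are and ask when the exact solution is a kernel expansion of bounded length, with centers allowed anywhere. We first show that the training points suffice only for affine sets and for first-order regularization on the line. We then prove that, on the line, a totally positive kernel needs at most $\ell$ extra centers per inequality, provided that the inner normals have non-negative scalar products. For the Gaussian kernel this angle condition is also necessary: without it, there is no bound even for two examples. Finally, in dimension $d\ge2$, we show that there is no bound for $d+2$ examples, whatever the non-affine convex set and whatever the operator in the family considered below. Together, these results settle the question for the Gaussian kernel under arbitrary linear constraints (Theorem 5). The idea of counting contact points as double zeros is classical in moment problems and mixture estimation [10, 11]. Here it is applied to several constraints whose reactions act on one another.

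## 2 Learning from constraints as a projection

We work on $X=\mathbb R^d$ with the operators $\odot_m$ of [2], for which

$$L=\sigma(-\Delta),\qquad \sigma(t)=\sum_{r=0}^m\alpha_rt^r,\qquad \alpha_0>0,\quad\alpha_r\ge0 .$$

Here $m$ is the degree of $\sigma$ and $2m>d$. We allow $m=\infty$ if $\sigma$ is entire. The Green's function $g$ has Fourier transform $\hat g(\omega)=1/\sigma(|\omega|^2)$, and $g_z=g(\cdot-z)$ represents evaluation at $z$ in the real Hilbert space $\mathcal H$ with norm

$$\|f\|^2=(2\pi)^{-d}\int\sigma(|\omega|^2)\,|\hat f(\omega)|^2\,d\omega .$$

Distinct translates of $g$ are linearly independent. We normalize $g(0)=1$, so that $|f(x)|\le\|f\|$. An exponential $\sigma$ gives the Gaussian kernel, which we rescale to $g(x)=e^{-|x|^2/2}$.

Fix a non-empty closed convex set $C\subset\mathbb R^p$ and a bias $\gamma\in C$. Given examples $(x_k,y_k)$, a weight $\lambda>0$ and a finite loss $\mathcal L$ that is convex in its second argument, the problem

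$$\min_{f\in\gamma+\mathcal H^p}\ \sum_{k=1}^{\ell}\mathcal L(y_k,f(x_k))+\frac\lambda2\|f-\gamma\|^2\qquad\text{s.t. } f(x)\in C\ \text{ for all }x\in X \tag{1}$$

has a unique solution. If it has the form $\gamma+\sum_jw_jg_{z_j}$, with finitely many distinct $z_j$ and non-zero $w_j\in\mathbb R^p$, we call the $z_j$ its *centers*. Otherwise we say that it has infinitely many centers. We denote by $N(\ell)$ the supremum of the number of centers over all training sets with at most $\ell$ examples, all losses and all $\lambda$. It depends on $g$, $C$ and $\gamma$.

Let $V=\operatorname{span}(C-\gamma)$. An *inner normal* at $y_0\in C$ is a vector $a\in V$ such that $a\cdot(y-y_0)\ge0$ for all $y\in C$.

**Definition 1.** The set $C$ is *concordant* if any two inner normals, at the same point or at different points, have non-negative scalar product.

For a polyhedron it is enough to check the inner normals of the facets.

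In the lemmas and proofs we translate $\gamma$ to the origin and identify $V$ with $\mathbb R^p$. Thus **$0\in C$ and $C$ has non-empty interior**, and $C$ is affine exactly when $C=\mathbb R^p$. Let $\Sigma_n$ be the set of expansions $\sum_{j=1}^nw_jg_{z_j}$, and let $\overline{\Sigma}_n$ be its closure in $\mathcal H^p$. Let $\mathcal K$ be the set of $C$-valued functions in $\mathcal H^p$, and let $\Pi=\Pi_C$ be the metric projection onto $\mathcal K$. A function $f\in\mathcal K$ equals $\Pi u$ if and only if

$$\langle f-u,\phi-f\rangle\ge0\qquad\text{for all }\phi\in\mathcal K. \tag{2}$$

We use two standard facts. Projections onto closed convex sets are non-expansive. If such sets decrease to a non-empty intersection, the projections of a fixed element converge in norm to its projection onto the intersection.

The first lemma is a version of the projection formula of [4].

**Lemma 1.** *The solution of (1) is $\Pi u$ for some $u=\sum_{k=1}^\ell w_kg_{x_k}$. Conversely, for any such $u$ and any $\lambda$, the function $\Pi u$ solves (1) for the quadratic loss and suitable labels. Hence $N(\ell)\le n$ if and only if $\Pi(\Sigma_\ell)\subset\Sigma_n$.*

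*Proof.* A feasible $f$ is optimal if and only if there are subgradients $s_k$ of the losses at $f(x_k)$ such that $\langle\lambda f+\sum_ks_kg_{x_k},\phi-f\rangle\ge0$ on $\mathcal K$. This is (2) with $w_k=-s_k/\lambda$. For the converse, take the loss $\frac12|y_k-f(x_k)|^2$ and the labels $y_k=(\Pi u)(x_k)+\lambda w_k$. ∎

**Lemma 2.** *If $R\in\overline\Sigma_n$, then $\sigma(|\omega|^2)\hat R(\omega)$ is the Fourier transform of a distribution with finite support, which we denote by $LR$.*

*Proof.* Let $R_\nu\in\Sigma_n$ tend to $R$. The functions

$$E_\nu=\sigma(|\omega|^2)\hat R_\nu=\sum_{j=1}^nw_{\nu j}e^{-i\omega\cdot z_{\nu j}}$$

tend to $E=\sigma(|\omega|^2)\hat R$ in $L^2_{\rm loc}$. For each coordinate $r$, let $P_{\nu r}$ be the polynomial $\prod_j(t-(z_{\nu j})_r)$, scaled so that its coefficient vector has norm one. Then $P_{\nu r}(i\partial_r)E_\nu=0$.

Along a subsequence, $P_{\nu r}\to P_r\ne0$ for every $r$, and $P_r$ has only real zeros by Hurwitz's theorem. We obtain $P_r(i\partial_r)E=0$ in the sense of distributions. Solving these ordinary differential equations one variable at a time shows that $E$ is a finite combination of functions $\omega^\beta e^{-i\omega\cdot z}$ with $z\in\mathbb R^d$. ∎

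Merging centers may produce derivatives of $g$ in such a limit. The next lemma shows that they never appear in a constraint reaction.

**Lemma 3.** *Let $u\in\mathcal H^p$ and $f=\Pi u$. If $f-u\in\overline\Sigma_n$ for some $n$, then*

$$f=u+\sum_j\rho_jg_{z_j},\qquad \rho_j\text{ an inner normal at }f(z_j), \tag{3}$$

*with finitely many distinct $z_j$. Conversely, every $f\in\mathcal K$ of the form (3) equals $\Pi u$.*

*Proof.* The converse is immediate from (2). For the direct statement, let $T=L(f-u)$ have support $\{z_j\}$. Choose $\psi$ with $\hat\psi\in C_c^\infty$ and $0\le\psi\le1=\psi(0)$, for instance the normalized square of the Fourier transform of an even non-negative bump. After a dilation, $\psi(z_j)\ne0$ for all $j$.

Take an interior point $y_0$ of $C$ and a vector $v$ with $y_0\pm v\in C$. For all $\omega$ and $\theta$, the function

$$\phi(x)=\psi(x)\big(y_0+\cos(\omega\cdot x+\theta)\,v\big)$$

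belongs to $\mathcal K$. By (2), $T(\phi)=\langle f-u,\phi\rangle$ is bounded below uniformly in $\omega$ and $\theta$. Hence the Fourier transform of $\psi\,(v\cdot T)$ is bounded.

This transform has the form $\sum_jP_j(\omega)e^{-i\omega\cdot z_j}$ with polynomials $P_j$. These must be constant, because along a generic ray the coefficient of the highest power is a non-zero trigonometric sum, which does not tend to zero. Since $\psi(z_j)\neq0$ and the admissible $v$ span $\mathbb R^p$, we get $T=\sum_j\rho_j\delta_{z_j}$.

Now choose any $v_j\in C$ and set

$$\phi_t(x)=M_t^{-1}\sum_jv_j\psi(t(x-z_j)),\qquad M_t=\sup_x\sum_j\psi(t(x-z_j)).$$

Then $\phi_t\in\mathcal K$. As $t\to\infty$ we have $M_t\to1$ and $\phi_t(z_j)\to v_j$, so (2) gives $\sum_j\rho_j\cdot(v_j-f(z_j))\ge0$. Taking $v_j=f(z_j)$ for all indices but one proves (3). ∎

## 3 Learning with centers on the examples

We begin with the classic form of the expansion. Put $D=1-g$.

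**Lemma 4.** *There is $c>0$ such that, as $x\to0$,*

$$D(x)\sim\begin{cases}c|x|&\text{if }2m-d=1,\\ c|x|^2\log(1/|x|)&\text{if }2m-d=2,\\ c|x|^2&\text{if }2m-d>2.\end{cases}$$

*If $m<\infty$, then $g$ is smooth away from the origin and decreases rapidly at infinity with all its derivatives.*

*Proof.* We have $D(x)=(2\pi)^{-d}\int(1-\cos\omega\cdot x)\,\sigma(|\omega|^2)^{-1}d\omega$. The third case follows by dominated convergence. So does the first, after the substitution $\omega=\xi/|x|$.

In the second case, the region $|\omega|>1/|x|$ contributes $O(|x|^2)$. In its complement, replacing $1-\cos\omega\cdot x$ by $(\omega\cdot x)^2/2$ causes an error $O(|x|^2)$ and yields the stated term.

For finite $m$, the derivatives of $\hat g$ of order $j$ are $O(|\omega|^{-2m-j})$. Repeated integration by parts gives the last assertion. ∎

**Lemma 5.** *If $C$ is not affine and $(d,m)\ne(1,1)$, there is $u=\sum_{k=1}^\ell w_kg_{x_k}$, with $\ell\le4$, such that $\Pi u$ is not a combination of the $g_{x_k}$.*

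*Proof.* Let $\kappa=\min(2,2m-d)$. We first find points $\xi_1=0,\xi_2,\dots,\xi_\ell$ and numbers $c_k$ with zero sum such that $F(x)=\sum_kc_k|x-\xi_k|^\kappa$ satisfies

$$\max_kF(\xi_k)<\tau<F(x^*)$$

for some $\tau$ and $x^*$. If $\kappa=2$, take the non-constant affine function $|x|^2-|x-\xi_2|^2$, with $|\xi_2|=1$. If $\kappa=1$, then $d\ge3$. Take unit vectors $\xi_2,\xi_3,\xi_4$ with zero sum and $F(x)=3|x|-\sum_{k=2}^4|x-\xi_k|$. Its values at the four points are $-3$ and $3-2\sqrt3$, both negative, while $F\to0$ at infinity. In either case we scale $F$ and $\tau$ so that $F(\xi_k)-\tau\ge-1$.

Let $y^*$ be a boundary point of $C$, let $y_0$ be an interior point, and put $v=y^*-y_0$. The point $y^*+tv$ is interior for $-1\le t<0$ and lies outside $C$ for $t>0$. Define

$$u=(y^*-\tau v)\,g-\frac{v}{D(\varepsilon\xi_2)}\sum_kc_kg_{x_k},\qquad x_k=\varepsilon\xi_k.$$

By Lemma 4, $u(\varepsilon x)\to y^*+(F(x)-\tau)v$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, $u(x_k)\in C$ for all $k$, but $u\notin\mathcal K$.

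If $f=\Pi u$ were a combination of the $g_{x_k}$, Lemma 3 would give

$$\|f-u\|^2=\sum_k\rho_k\cdot\big(f(x_k)-u(x_k)\big)\le0 .$$

Then $u=f\in\mathcal K$, a contradiction. ∎

**Theorem 1.** *The solution of (1) has the form $\gamma+\sum_{k=1}^\ell w_kg(x-x_k)$ for every training set and loss if and only if $C$ is affine or $d=m=1$. In all other cases this fails for the quadratic loss and at most four examples.*

*Proof.* Necessity follows from Lemmas 1 and 5. If $C$ is affine, $\Pi$ is the identity and Lemma 1 applies.

If $d=m=1$, then $g(x)=e^{-c|x|}$ and we use the maximum principle. Let $s$ be the orthogonal projection of the solution $f$ onto the expansions on the examples. Then $s(x_k)=f(x_k)$, $\|s\|\le\|f\|$, and $s''=c^2s$ away from the $x_k$. Any half-space $\{y:a\cdot y+b\ge0\}$ containing $C$ has $b\ge0$. If $a\cdot s<-b$ somewhere, then $a\cdot s$ attains a negative minimum away from the $x_k$. Its second derivative is negative there, which is impossible. Thus $s\in\mathcal K$, and $s=f$ by uniqueness. ∎

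For $C=\{y:Ay=b\}$, $\gamma=A'(AA')^{-1}b$ and a differentiable loss, the proof of Lemma 1 gives $w_k=-Q\nabla\mathcal L(y_k,f(x_k))/\lambda$, where $Q$ is the orthogonal projector onto $V=\ker A$. This is the formula of [2, Theorem 1], whose term in $\ker L$ vanishes in our setting.

## 4 Learning under concordant unilateral constraints

Theorem 1 shows that extra centers are usually unavoidable. We now bound their number. Throughout this section $d=1$ and

$$\sigma(t)=\alpha_0e^{\beta t}\prod_j(1+\beta_jt),\qquad\beta,\beta_j\ge0,\qquad 0<\beta+\sum_j\beta_j<\infty. \tag{4}$$

This includes the Gaussian kernel, all Matérn kernels of half-integer order and the hyperbolic secant.

By Schoenberg's theorem [12], under (4) the function $g$ is integrable and all minors of $[g(s_i-t_j)]$ are non-negative whenever $(s_i)$ and $(t_j)$ are increasing. Multiplication by such a matrix does not increase the number of sign changes of a vector, zeros being ignored [13, Ch. 5].

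**Lemma 6.** *Let $b\ge0$. If at most $n$ coefficients of the finite sum $\varphi=b+\sum_jc_jg_{t_j}$ are negative, then $\varphi$ has at most $2n$ sign changes.*

*Proof.* The coefficients, ordered by their centers, have at most $2n$ sign changes. This proves the case $b=0$. For $b>0$, write $b=b\alpha_0\int g(x-t)\,dt$. On a finite set where $\varphi$ strictly alternates in sign, this integral can be replaced by a Riemann sum without changing the signs. The replacement adds only positive coefficients. ∎

**Theorem 2.** *Assume $d=1$ and (4). Let $C$ be a polyhedron whose inner facet normals $a_1,\dots,a_q\in V$ satisfy $a_h\cdot a_{h'}\ge0$ for all $h,h'$. Then the solution of (1) is*

$$f(x)=\gamma+\sum_{k=1}^\ell w_k\,g(x-x_k)+\sum_{h=1}^qa_h\sum_{z\in I_h}\mu_h(z)\,g(x-z),\qquad |I_h|\le\ell, \tag{5}$$

*where $w_k\in V$ and, for $z\in I_h$, $\mu_h(z)>0$ and $f(z)$ lies on the $h$-th facet. In particular, $N(\ell)\le(q+1)\ell$.*

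*Proof.* By Theorem 1 we may assume $m\ge2$, so that $g\in C^2$ and $g'\in\mathcal H$. Write $C=\{y:a_h\cdot y+b_h\ge0,\ h=1,\dots,q\}$, where $b_h\ge0$. Let $u$ be given by Lemma 1, and let $S=\{x_1,\dots,x_\ell\}$.

Consider any function, feasible or not, of the form

$$f=u+\sum_h\sum_z\mu_h(z)a_hg_z,\qquad\mu_h\ge0,\qquad\mu_h(z)\varphi_h(z)=0, \tag{6}$$

where each $\mu_h$ has finite support and $\varphi_h=a_h\cdot f+b_h$. Put $I_h=\operatorname{supp}\mu_h\setminus S$. For $z\notin S$, the coefficient of $g_z$ in $\varphi_h$ is

$$\sum_{h'}\mu_{h'}(z)\,a_h\cdot a_{h'}\ \ge\ \mu_h(z)|a_h|^2 .$$

Therefore $\varphi_h$ has at most $\ell$ negative coefficients, it vanishes on $I_h$, and its coefficients on $I_h$ are strictly positive.

*Step 1: the solution has the form (6).* Impose the constraints only on finite sets $Z_1\subset Z_2\subset\cdots$ with dense union, and let $f_\nu$ be the corresponding projections of $u$. Each problem has finitely many affine inequalities, so the Karush–Kuhn–Tucker conditions give (6) for $f_\nu$.

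The Gram matrix on $I_h$ is invertible. A small change of the coefficients of $\varphi_h$ on $I_h$ can therefore make its values on $I_h$ alternate strictly in sign, while these coefficients remain positive. Lemma 6 gives $|I_h|-1\le2\ell$.

Hence $f_\nu-u\in\Sigma_{\ell+q(2\ell+1)}$ for all $\nu$. Since $f_\nu\to\Pi u$, Lemma 3 applies. Every inner normal of a polyhedron is a non-negative combination of the active facet normals, so $f=\Pi u$ has the form (6).

*Step 2: the bound $|I_h|\le\ell$.* For this $f$, fix $h$ and write $I_h=\{z_1<\dots<z_n\}$. Let $c_j>0$ be the coefficient of $g_{z_j}$ in $\varphi_h$. Since now $\varphi_h\ge0$ everywhere, we have $\varphi_h(z_j)=\varphi_h'(z_j)=0$.

Replace each term $c_jg_{z_j}$ by $\tilde c_jg_{\tilde z_j}$, and call the result $\tilde\varphi$. The map

$$(\tilde c_j,\tilde z_j)_{j\le n}\longmapsto\big(\tilde\varphi(z_i),\tilde\varphi'(z_i)\big)_{i\le n}$$

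is $C^1$ and vanishes at $(c,z)$. Its Jacobian there is the Gram matrix of the $2n$ functions $g(\cdot-z_j)$ and $-g'(\cdot-z_j)$, multiplied by $\operatorname{diag}(1,\dots,1,c_1,\dots,c_n)$. These functions are linearly independent, as their Fourier transforms show.

By the inverse function theorem, we can arrange that $\tilde\varphi(z_i)=0$ and $\tilde\varphi'(z_i)>0$ for all $i$, with all $\tilde c_j>0$. Then $\tilde\varphi$ has at least $2n-1$ sign changes. If $n_-$ is the number of negative coefficients of $\varphi_h$, Lemma 6 gives $2n-1\le2n_-$. Thus

$$|I_h|\le n_-\le\ell. \tag{7}$$

Absorbing the terms centered on $S$ into the $w_k$ yields (5). ∎

The bound does not depend on the order of the operator, the spacing of the inputs, the labels or $\lambda$.

For the Gaussian kernel we have

$$\sum_jc_jg(x-t_j)=g(x)\sum_jc_jg(t_j)e^{t_jx}. \tag{8}$$

Laguerre's rule of signs [14, Part V] then gives a finer count: the number of real zeros of a non-zero expansion, with multiplicities, is at most the number of sign changes of its ordered coefficients.

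**Proposition 1.** *For the Gaussian kernel on the line, $C=[0,\infty)^p$ and $\gamma=0$, we have $N(\ell)=\ell+p(\ell-1)$.*

*Proof.* Here $\varphi_h=f_h$, and (5) gives $\|f_h\|^2=\sum_k(w_k)_hf_h(x_k)$. Either $f_h=0$, in which case $I_h$ is empty, or one of its coefficients on $S$ is positive. So (7) gives $|I_h|\le\ell-1$.

For the lower bound, choose $x_1<x_2<z_1<x_3<z_2<\dots<x_\ell<z_{\ell-1}$. Some non-zero combination of these $2\ell-1$ translates vanishes with its derivative at every $z_j$. By Laguerre's rule these zeros are exactly double, there are no others, and the coefficients are non-zero and alternate in sign. Make the first coefficient positive. Then the function is non-negative and its coefficients at the $z_j$ are positive.

Use such a function for each task, with the same $x_k$ and disjoint sets of $z_j$. By Lemmas 3 and 1, the resulting vector is a solution with $\ell+p(\ell-1)$ centers. ∎

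## 5 Learning under discordant unilateral constraints

In this section $g$ is the Gaussian kernel on the line. When two normals form an obtuse angle, the reaction to one constraint pushes the solution toward violating the other. We first show that this exchange need not terminate.

**Lemma 7.** *Let $W=\{y\in\mathbb R^2:a_1\cdot y\ge0,\ a_2\cdot y\ge0\}$, where $a_1,a_2$ are unit vectors and $a_1\cdot a_2=-c\in(-1,0)$. There is $u\in\Sigma_2$ such that $\Pi_Wu$ belongs to no $\overline\Sigma_n$.*

*Proof.* Take $u=w_1g+w_2g_1$, where $w_1=t(a_1+a_2)$, $t>0$, and $a_1\cdot w_2<0\le a_2\cdot w_2$. Let $f=\Pi_Wu$. Since $w_1g$ is feasible, $\|f-w_1g\|\le|w_2|$. Fix $t$ so large that $f(0)$ and $f(1)$ are interior points of $W$.

Suppose that $f\in\overline\Sigma_n$. By Lemma 3,

$$f=u+\sum_{z\in Z}\big(\mu_1(z)a_1+\mu_2(z)a_2\big)g_z ,$$

where $\mu_i\ge0$, the finite set $Z=\operatorname{supp}\mu_1\cup\operatorname{supp}\mu_2$ avoids $0$ and $1$, and $\varphi_i=a_i\cdot f$ vanishes on $\operatorname{supp}\mu_i$.

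Let $n_i=|\operatorname{supp}\mu_i|$, and let $\nu_i$ be the number of negative coefficients of $\varphi_i$. The function $\varphi_i$ is non-negative and not identically zero, so Laguerre's rule gives $2n_i\le2\nu_i$.

At $z\in Z$, the coefficients of $\varphi_1$ and $\varphi_2$ are $\mu_1(z)-c\mu_2(z)$ and $\mu_2(z)-c\mu_1(z)$. Their sum is positive, so at most one is negative. At the centers $0$ and $1$ there is exactly one negative coefficient in total, that of $\varphi_1$ at $1$.

By (8), the rightmost non-zero coefficient of a non-negative expansion is positive. Hence $Z$ has a largest point $z^*>1$, and both coefficients at $z^*$ are non-negative. This forces $\mu_1(z^*)>0$ and $\mu_2(z^*)>0$. We conclude that

$$|Z|+1\le n_1+n_2\le\nu_1+\nu_2\le1+(|Z|-1),$$

which is absurd. ∎

We also need an inequality of Borwein and Erdélyi [15]: if $E(t)=c_0+\sum_{j=1}^nc_je^{s_jt}$ has real coefficients and exponents, then $|E'(0)|\le(2n-1)\max_{[-1,1]}|E|$. By (8) and translation invariance, every scalar Gaussian expansion $F$ with at most $n$ centers satisfies

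$$\sup|F'|\le4n\sup|F|. \tag{9}$$

**Theorem 3.** *For the Gaussian kernel on the line, $N(2)=\infty$ for every closed convex set that is not concordant.*

*Proof.* Suppose that $N(2)\le n<\infty$. Let $K=\bigcap_{t\ge1}t^{-1}C$ be the recession cone of $C$. Every inner normal of $C$ belongs to the dual cone $K^*=\{a:a\cdot y\ge0\text{ for all }y\in K\}$.

*Case 1: $K$ has non-empty interior.* Choose unit vectors $a_1,a_2\in K^*$ with the least possible scalar product $-c$. Then $c>0$ because $C$ is not concordant, and $c<1$ because $K$ lies in no hyperplane.

We use the optimality condition for such a pair (cf. [16]). For $a\in K^*$ and $t\ge0$,

$$(a_1+ta)\cdot a_2\ge-c\,|a_1+ta|,$$

with equality at $t=0$. Differentiating gives $a\cdot(a_2+ca_1)\ge0$. Thus $a_2+ca_1\in K^{**}=K$, and likewise $a_1+ca_2\in K$.

These two vectors generate the wedge $W$ of Lemma 7 in the plane spanned by $a_1$ and $a_2$, so $W\subset K$. Moreover, the orthogonal projection onto this plane maps $K$ into $W$. Take $u$ from Lemma 7. Projecting the values of $\Pi_Ku$ onto the plane preserves feasibility and does not increase the distance to $u$. Hence $\Pi_Ku=\Pi_Wu$.

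The sets $t^{-1}C$ decrease to $K$, so

$$\Pi_Wu=\Pi_Ku=\lim_{t\to\infty}t^{-1}\Pi_C(tu)\in\overline\Sigma_n .$$

This contradicts Lemma 7.

*Case 2: $K$ has empty interior.* Choose a unit vector $v\perp K$ and set

$$M(T)=\max\{|v\cdot y|:y\in C,\ |y|\le T\}>0 .$$

Since $0\in C$, we have $M(2T)\le2M(T)$. Let $y_T$ be a maximizer, and let $\bar y_T$ be its nearest point in $K$. Then $|\bar y_T|\le T$. Every limit point of $y_T/T$ as $T\to\infty$ lies in $K$, so $|y_T-\bar y_T|=o(T)$.

Fix $s>0$ and define

$$\phi(x)=g(x)\Big(\bar y_T+\sin^2\!\Big(\frac{\pi x}{2s}\Big)(y_T-\bar y_T)\Big).$$

The function $g(x)\sin^2(\pi x/2s)$ belongs to $\mathcal H$, since its Fourier transform is a combination of translates of $\hat g$. Thus $\phi\in\mathcal K$, and we can fix $T$ so large that $\|\phi\|\le2T$.

Let $f_\lambda$ solve (1) with the quadratic loss and the examples $(0,\phi(0))$ and $(s,\phi(s))$. Comparison with $\phi$ shows that $\|f_\lambda\|\le2T$, and that $f_\lambda\to\phi$ at both inputs as $\lambda\to0$. In particular $\sup|v\cdot f_\lambda|\le2M(T)$, so (9) gives

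$$|v\cdot(f_\lambda(s)-f_\lambda(0))|\le8nsM(T).$$

The left side tends to $g(s)M(T)$. Hence $g(s)\le8ns$ for every $s>0$, which is false for small $s$. ∎

## 6 Learning with several input variables

We return to all the operators of Section 2. In dimension $d\ge2$, a radial reaction with finite support must be concentrated at the origin. We show that $d+2$ examples can approach a radial problem for which no such reaction is enough.

**Theorem 4.** *If $d\ge2$ and $C$ is not affine, then $N(d+2)=\infty$. If moreover $2m-d\le2$, there is a training set with at most four examples whose solution has infinitely many centers.*

*Proof.* *Case 1: $2m-d\le2$.* Take $u$ from Lemma 5, and suppose that $f=\Pi u$ has finitely many centers. Then (3) contains a term $\rho g_z$ with $\rho\ne0$ and $z$ different from all $x_k$. The function $\rho\cdot f$ has a minimum at $z$, and all its other terms are smooth near $z$. Therefore

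$$0\le\rho\cdot\big(f(z+x)+f(z-x)-2f(z)\big)=-2|\rho|^2D(x)+O(|x|^2).$$

This is impossible, since $D(x)/|x|^2\to\infty$ by Lemma 4.

In the remaining cases $\int|\omega|^2\hat g<\infty$. The function $\chi=\Delta g-\Delta g(0)\,g$ is then continuous, radial and zero at the origin. Its Fourier transform shows that it is not identically zero. Choose $v\in\mathbb R^p$ such that $u=\chi v$ takes a value outside $C$.

Let $\xi_0,\dots,\xi_d$ be the vertices of a regular simplex with $\sum_j\xi_j=0$ and $\sum_j\xi_j\xi_j'=2I$. Set

$$u_\varepsilon=\Big(\varepsilon^{-2}\sum_{j=0}^d(g_{\varepsilon\xi_j}-g)-\Delta g(0)\,g\Big)v\in\Sigma_{d+2}.$$

The Fourier multiplier $\varepsilon^{-2}\sum_j(e^{-i\varepsilon\omega\cdot\xi_j}-1)$ is bounded in modulus by $|\omega|^2$ and tends to $-|\omega|^2$. Hence $u_\varepsilon\to u$ uniformly. Suppose that $N(d+2)<\infty$. Then all the functions $R_\varepsilon=\Pi u_\varepsilon-u_\varepsilon$ lie in one set $\Sigma_n$.

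*Case 2: $2m-d>4$, including $m=\infty$.* Now $\int|\omega|^4\hat g<\infty$, so $u_\varepsilon\to u$ in $\mathcal H^p$ and $R=\Pi u-u\in\overline\Sigma_n$. The projection commutes with rotations of the input, so $R$ is radial. By Lemma 3, $R=\rho g$, where $\rho$ is an inner normal at $(\Pi u)(0)=\rho$. Testing with $0\in C$ gives $-|\rho|^2\ge0$. Thus $u=\Pi u$, contrary to the choice of $v$.

*Case 3: $2m-d\in\{3,4\}$.* Here $\mathcal H$ is the Sobolev space $H^m$ and $u\notin\mathcal H^p$. We use convergence of convex sets, in the manner of [17]. Let

$$\mathcal A=\{R\in\mathcal H^p:u+R\text{ is }C\text{-valued}\},$$

and define $\mathcal A_\varepsilon$ in the same way from $u_\varepsilon$. These sets are closed and convex, and $R_\varepsilon$ is the element of least norm in $\mathcal A_\varepsilon$.

By a cutoff we mean $\eta\in C_c^\infty$ with $0\le\eta\le1$ and $\eta=1$ near the origin. By Lemma 4, $g$ is the sum of a Schwartz function and a function supported in an arbitrarily small ball about the origin. Consequently, for every cutoff,

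$$(1-\eta)u_\varepsilon\to(1-\eta)u\quad\text{in }\mathcal H^p. \tag{10}$$

Fix a cutoff $\eta_0$. For an interior point $y$ of $C$, put $R^y=\eta_0y-(1-\eta)u$. Then $u+R^y=\eta_0y+\eta u$. Since $u(0)=0$, this function is $C$-valued if the support of $\eta$ is small enough. Thus $R^y\in\mathcal A$ and $R^y(0)=y$. Let $R$ be the element of least norm in $\mathcal A$. It is radial by uniqueness.

We claim that $R_\varepsilon\to R$. For $0<t<1$, let $B=(1-t)R+tR^y\in\mathcal A$. The point $(u+B)(0)$ is interior, so there is a cutoff $\eta$ on whose support $u+B$ stays a positive distance from $\partial C$. With $B_\varepsilon=B+(1-\eta)(u-u_\varepsilon)$ we have

$$u_\varepsilon+B_\varepsilon=u+B+\eta\,(u_\varepsilon-u).$$

Hence $B_\varepsilon\in\mathcal A_\varepsilon$ for small $\varepsilon$, and $B_\varepsilon\to B$ by (10). Letting $\varepsilon\to0$ and then $t\to0$ gives $\limsup\|R_\varepsilon\|\le\|R\|$. Every weak limit point of $R_\varepsilon$ lies in $\mathcal A$, because weak convergence implies pointwise convergence. It must therefore equal $R$, and the bound on the norms makes the convergence strong.

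By Lemma 2, $LR$ has finite support. It is rotation invariant, so $\hat R/\hat g$ is a polynomial in $|\omega|^2$. Since $\|R\|<\infty$ and $\int|\omega|^4\hat g=\infty$, this polynomial is constant, that is, $R=\rho g$. Minimality gives

$$0\le\langle R,R^y-R\rangle=\rho\cdot y-|\rho|^2 .$$

Letting $y\to0$ through interior points gives $\rho=0$. So $0\in\mathcal A$, again contrary to the choice of $v$. ∎

We can now state the full extension of [2, Theorem 1] to linear constraints.

**Theorem 5.** *Let $g$ be the Gaussian kernel on $\mathbb R^d$, and let $C$ be a non-empty polyhedron with $q\ge0$ facets. For any $\gamma\in C$, the following are equivalent:*

*i) $N(\ell)\le(q+1)\ell$ for every $\ell$;*

*ii) $N(d+2)<\infty$;*

*iii) $C$ is affine, or $d=1$ and $C$ is concordant.*

*Proof.* Clearly i) implies ii). Theorems 3 and 4 show that ii) implies iii). Theorems 1 and 2 show that iii) implies i). ∎

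## 7 Examples

Throughout this section, $g$ is the Gaussian kernel on the line.

*Example 1 (non-negativity and probabilities).* A single non-negative task needs exactly $2\ell-1$ centers in the worst case when $\gamma=0$. By contrast, the constraint $0\le f\le1$ is not concordant, and neither is the requirement that $f(x)$ be a probability vector with $p\ge2$. For these constraints, two examples can require arbitrarily many centers.

*Example 2 (ordered tasks and coupling).* The non-crossing constraints $f_1\le\dots\le f_p$ have normals $a_h=e_{h+1}-e_h$, where the $e_h$ are the coordinate vectors, and $a_h\cdot a_{h+1}=-1$. For $p\ge3$ and $\gamma=0$, Case 1 of Theorem 3 provides two examples whose solution has infinitely many centers.

Coupling the tasks as in [1] removes this obstruction. Let $C$ be any polyhedron with non-empty interior, and use the kernel $Mg$ with $M$ positive definite. The substitution $f\mapsto M^{-1/2}f$ gives a problem of the form (1) with normals $M^{1/2}a_h$. By Theorem 5, the number of centers is bounded for every $\ell$ exactly when $a_h'Ma_{h'}\ge0$ for all $h,h'$.

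Such an $M$ exists if and only if some $v$ satisfies $a_h\cdot v>0$ for all $h$. Given $v$, take $M=I+t\,vv'$ with $t$ large. Given $M$, take $v=M\sum_ha_h$. For ordered tasks, $v=(1,\dots,p)'$ and $t=1$ work, and the exact solution has at most $p\ell$ centers.

*Example 3 (curved constraints).* Concordance alone does not ensure a finite expansion when $C$ is not a polyhedron. Let $u=(g_{-1/2},g_{1/2})$ and $J(y_1,y_2)=(-y_2,y_1)$. For small $\varepsilon$, the contraction principle gives a solution in $\mathcal H^2$ of

$$f=u+\int_{-\varepsilon}^{\varepsilon}a(z)\,g_z\,dz,\qquad a(z)=Jf'(z).$$

As $\varepsilon\to0$, $f$ and its first two derivatives tend uniformly to those of $u$.

The function $Ju'(0)\cdot u(x)$ is a negative multiple of $e^{-x^2/2}\cosh(x/2)$. It has a unique global minimum at $0$, which is negative and non-degenerate. For $|z|\le\varepsilon$, the function $x\mapsto a(z)\cdot f(x)$ is uniformly $C^2$-close to it and has a critical point at $z$. For small $\varepsilon$, this point is therefore its global minimum, and the minimum is negative. Thus

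$$C=\{y:a(z)\cdot(y-f(z))\ge0\ \text{ for all }|z|\le\varepsilon\}$$

contains $0$ and all values of $f$, and (2) gives $f=\Pi_Cu$.

The inner normals of $C$ lie in the dual of its recession cone, which is the closed convex cone generated by the nearly parallel vectors $a(z)$. So $C$ is concordant. Yet the reaction $a(z)\,dz$ is a non-zero measure without atoms. By uniqueness of the Fourier transform, $f$ has no finite expansion.

## 8 Conclusions

The representer theorem for bilateral constraints has an exact extension to concordant systems of linear inequalities on the line, at the cost of at most $\ell$ centers per inequality. For the Gaussian kernel, no other linear system admits an extension of bounded length. With several input variables, no non-affine convex set does, for any of the operators considered. The cases that remain unclassified are all one-dimensional: non-polyhedral concordant sets for the Gaussian kernel, and the cases outside Theorems 1 and 2 for other kernels.
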